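# The Exact Price of Fairness in Private Transparency Reports

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algorithmic transparency report (ATR) is expected to (a) describe a decision rule *faithfully*, (b) protect the *privacy* of data subjects, and (c) show whether the rule is *fair*. Chen, Golubchik and Pal optimize (b) subject to (a), and bound the resulting error in (c) by twice the permitted distortion. We determine exactly how far this bound can be improved. At optimal privacy it cannot be improved, even for a rule that ignores the protected attribute. For every smaller error and every fidelity $7/8\le\delta<1$, we find the least factor by which the adversary's posterior odds must grow in the worst case. Keeping equal treatment equal costs exactly $\sqrt{3/(2\delta-1)}$. Never overstating a bias costs exactly $4\delta-1$. Reporting every bias correctly has no finite price. Each lower bound uses at most four groups of records, and each finite price is attained by linear-time post-processing. The first constant is also a threshold for readability: improving on it can turn a rule with five decision regions into a report with exponentially many.

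## 1 Introduction

Regulators publish descriptions of automated decision rules so that the public can check them for discrimination. Such a description also lets an observer reason backwards, from a person's decision to that person's income or health.

Chen, Golubchik and Pal [1] therefore propose announcing a perturbed rule. They move each decision probability by at most $\epsilon=1-\delta$ so as to minimize the observer's largest posterior confidence. Fairness is then measured on the perturbed rule, and their Lemma 2 shows that the measured bias is within $2\epsilon$ of the truth.

At their example fidelity $\delta=0.9$, this permits a spurious gap of twenty percentage points between women and men. The bound is a triangle inequality, and their optimization makes no attempt to control the gap. One might therefore hope that a more careful scheme would remove it at little cost.

**Goal** – *We seek the exact amount of privacy that must be given up to replace $2\epsilon$ by any smaller number.*

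**Research Contributions** –

- We construct a gender-blind rule whose unique privacy-optimal report shows the full bias $2\epsilon$ (Section 2).
- We obtain the exact privacy-fidelity-fairness trade-off, in closed form, for three requirements on measured bias. The lower bounds hold for every report, however it is computed (Section 4).
- We determine how much extra distortion buys back a given amount of privacy, and we locate a sharp threshold for the size of a report. For $k\ge3$ outcomes, we show that preserving equal treatment costs exactly $2k-3$ (Section 5).

## 2 Demonstrating Bias Created by a Private ATR

A bank approves applicants in five income brackets with probabilities $0,\frac14,\frac12,\frac34,1$, and uses no other information. Gender and district are public. Each of four public groups is split evenly between two adjacent brackets. Take $\epsilon=1/8$.

**Table 1. The unique privacy-optimal report of a gender-blind rule**

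| Income bracket | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| True rule | 0 | 1/4 | 1/2 | 3/4 | 1 |
| Women, district A | 1/8 | 1/8 | | | |
| Men, district A | | 3/8 | 3/8 | | |
| Women, district B | | | 5/8 | 5/8 | |
| Men, district B | | | | 7/8 | 7/8 |

The best possible confidence is $1/2$. Attaining it requires equal announced rates within each group, and fidelity then forces Table 1. The report shows a gender gap of $1/4=2\epsilon$ in every shared bracket.

Suppose instead that we announce one rate $y_b$ per bracket and tolerate posterior odds $\rho$. Approvals give $y_3\le\rho y_2\le\rho^2y_1\le\rho^2/8$. Rejections likewise give $1-y_3\le\rho^2/8$. Hence $\rho\ge2$, and the rates $\frac18,\frac14,\frac12,\frac34,\frac78$ attain this value. Theorem 1 shows that no instance is worse at this fidelity.

## 3 Problem Setup

### 3.1 Privacy and Fidelity

We use the model of [1]. An *instance* has finitely many records $i$, each consisting of a public value and a sensitive value. Record $i$ has probability $p_i>0$ and true approval rate $d_i\in[0,1]$. Records with the same public value form a *quasi-identifier (QID) group*.

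A *report* announces rates $y_i\in[0,1]$. It is *$\eta$-faithful* if $|y_i-d_i|\le\eta$ for all $i$. Thus $\epsilon$-faithfulness is the $\delta$-fidelity of [1]. Write $y_{i,1}=y_i$ and $y_{i,0}=1-y_i$.

**Definition 1 (Maximum Odds).** The odds $\omega(y)$ of a report are the least $\omega$ such that
$$p_i\,y_{i,a}\le\omega\sum_{j\in G\setminus\{i\}}p_j\,y_{j,a}\tag{1}$$
for every QID group $G$, record $i\in G$ and outcome $a$. If there is no such number, $\omega(y)=\infty$.

The maximum confidence of [1] equals $\omega(y)/(1+\omega(y))$. Let $\omega^*$ be the minimum odds of an $\epsilon$-faithful report, so that $\beta^*=\omega^*/(1+\omega^*)$ is the optimum studied there.

*Remark 1.* As in [1], confidence is computed from the announced rule. We make no claim about adversaries who invert the perturbation.

*Remark 2.* We compare with the true optimum and do not use the closed form in [1, Theorem 1]. As printed, that formula gives $6/7$ for $p=(0.9,0.1)$, $d\equiv1/2$ and $\delta=0.9$, although the prior alone forces $\beta^*\ge0.9$.

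### 3.2 Measured Fairness

For distributions $\mu,\nu$ on records, let $\mathrm{bias}_{\mu,\nu}(y)=|\mathbb E_\mu y-\mathbb E_\nu y|$. Such comparisons underlie all the total-variation fairness measures in [1]. Our lower bounds need only *conditional statistical parity* (CSP), which compares women and men within a bracket of sensitive values where both occur.

**Definition 2.** A report $y$ is

- *$\gamma$-consistent* if $|y_i-y_j|\le\gamma$ whenever $d_i=d_j$;
- *$\gamma$-sound* if $\mathrm{bias}_{\mu,\nu}(y)\le\mathrm{bias}_{\mu,\nu}(d)+\gamma$ for all $\mu,\nu$;
- *$\gamma$-accurate* if $|\mathrm{bias}_{\mu,\nu}(y)-\mathrm{bias}_{\mu,\nu}(d)|\le\gamma$ for all $\mu,\nu$.

The *price* of a requirement is the least $\rho$ such that every instance has an $\epsilon$-faithful report meeting it with $\omega(y)\le\rho\,\omega^*$.

Each requirement implies the one above it. By the argument of [1, Lemma 2], all three have price 1 at $\gamma=2\epsilon$. Throughout, we take
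$$0<\epsilon\le\tfrac18,\qquad0\le\gamma\le2\epsilon,\qquad\lambda:=\frac{1-\gamma}{1-2\epsilon}\in\left[1,\tfrac43\right].$$

## 4 Privacy-Fidelity-Fairness Trade-off

### 4.1 Hard Instances

Fix any $\beta\in(0,1)$, and put $\omega_0=\beta/(1-\beta)$ and $N=\lceil1/\beta\rceil$. Each bracket will contain $N$ sensitive values.

For $b\ge0$ and $b+2\epsilon\le t\le1/2$, let $r=(t-\epsilon)/(b+\epsilon)\ge1$. The *probe* $G(b,t)$ is a QID group consisting of

- one *target* record, with true rate $t$ and prior odds $\omega_0/r$ within the group;
- $N$ equally likely *background* records with true rate $b$, filling a different bracket.

Given a report, $T$ denotes the target's announced rate and $B$ the mean announced rate of the background. The *mirror probe* $G'(b,t)$ has true rates $1-t$ and $1-b$, and $T',B'$ denote its announced rejection rates.

**Lemma 1.** *An instance made of probes and mirror probes has $\omega^*=\omega_0$. Any report with odds at most $\rho\omega_0$ satisfies $T\le\rho rB$ on each probe and $T'\le\rho rB'$ on each mirror probe.*

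*Proof.* The second claim is (1) for the target. An $\epsilon$-faithful report has $T\ge t-\epsilon$ and $B\le b+\epsilon$, so its odds are at least $\omega_0$.

Now announce exactly $t-\epsilon$ and $b+\epsilon$. The target has odds $\omega_0$ after approval and at most $\omega_0/r$ after rejection. Each background record has confidence at most $1/N\le\beta$. Mirror probes are symmetric. ∎

**Lemma 2.** *Let $j$ be an integer with $1\le j\le1/(4\epsilon)$. There is an instance with $2j$ QID groups, $\beta^*=\beta$, and a true rule depending only on the bracket, with the following property. If an $\eta$-faithful report has odds at most $\rho\omega^*$ and CSP bias at most $\gamma$ in every bracket, then*
$$\eta\rho^j+\gamma\sum_{h=1}^{j-1}\rho^h\ \ge\ (2j-1)\lambda\epsilon.\tag{2}$$

*Proof.* Take brackets with true rates
$$0,\ 2\epsilon,\ \dots,\ 2(j-1)\epsilon,\ \tfrac12,\ 1-2(j-1)\epsilon,\ \dots,\ 1-2\epsilon,\ 1.$$
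Place a probe on each adjacent pair up to $1/2$, and a mirror probe on each remaining pair. Alternate the genders of the groups along this path.

Number the probes $1,\dots,j$. The first $j-1$ have $r=1$, and the last has $r=(1-2\epsilon)/(2(2j-1)\epsilon)$. Fidelity gives $B_1\le\eta$. The CSP bound and Lemma 1 give $B_{h+1}\le T_h+\gamma\le\rho B_h+\gamma$ for $h<j$.

Hence $T_j\le\rho rB_j\le rA$, where $A$ is the left side of (2). Symmetrically, $T'_j\le rA$. The CSP bound in the middle bracket gives $1-\gamma\le T_j+T'_j\le2rA$, which is (2). ∎

*Lemma Insight* – In [1] the QID groups are optimized independently. A fairness requirement links them, so the limited room for perturbation near rate 0 constrains every group along the path.

### 4.2 Solution Properties

An *envelope* is a finite function $\psi$ on $[0,\infty)$ that is a supremum of affine functions with nonnegative slopes and intercepts. It is nonnegative, nondecreasing and convex.

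**Lemma 3.** *Let $x,y$ be reports and $\psi$ an envelope. If $\psi(x_{i,a})\le y_{i,a}\le\rho\psi(x_{i,a})$ for all $i,a$, then $\omega(y)\le\rho\,\omega(x)$. This holds for any number of outcomes.*

*Proof.* Assume $\omega=\omega(x)$ is finite. Below, $j$ ranges over the other records in the group of $i$. Summing (1) for $x$ over outcomes gives $p_i\le\omega\sum_jp_j$. Taking a nonnegative combination of this inequality and (1), each affine function $\ell$ defining $\psi$ satisfies
$$p_i\ell(x_{i,a})\le\omega\sum_jp_j\ell(x_{j,a})\le\omega\sum_jp_jy_{j,a}.$$
Take the supremum over $\ell$ and use $y_{i,a}\le\rho\psi(x_{i,a})$. ∎

*Lemma Insight* – The hypothesis concerns one record at a time and does not involve the prior. The design problem thus reduces to choosing a function of one variable.

For binary decisions, the hypothesis says that $L(x_i)\le y_i\le H(x_i)$, where
$$L(z)=\max\{\psi(z),\,1-\rho\psi(1-z)\},\qquad H(z)=\min\{\rho\psi(z),\,1-\psi(1-z)\}.$$
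Both functions are nondecreasing, $L\ge0$, and $H(z)=1-L(1-z)\le1$. For $\rho\ge1$, we have $L(z)\le H(z)$ provided that
$$1/\rho\le\psi(z)+\psi(1-z)\le1.\tag{3}$$

**Lemma 4.** *Let $\rho\ge1$ and $\eta\ge\epsilon$. Suppose an envelope satisfies*

- (C1) $\rho\psi(z)\ge\lambda z$ *for* $z\ge0$;
- (C2) $\psi(z+\epsilon)\le z+\eta$ *for* $z\ge0$;
- (C3) $\psi(z+2\epsilon)\le\rho\psi(z)+\gamma$ *for* $z\ge0$;
- (C4) $\psi(0)+\psi(1)\le1$ *and* $\psi(2\epsilon)+\psi(1)\le1+\gamma$.

*Given an $\epsilon$-faithful report $x$, put $d_i^+=\min\{1,d_i+\epsilon\}$ and*
$$y_i=\max\{L(x_i),\ L(d_i^+)-\gamma,\ d_i-\eta\}.\tag{4}$$
*Then $y$ is an $\eta$-faithful, $\gamma$-consistent report with $\omega(y)\le\rho\,\omega(x)$. If $\gamma=0$, then $y_i$ depends only on $d_i$.*

*Proof.* See Appendix A. ∎

### 4.3 Optimal Prices

**Theorem 1.**

*(a) The price of $\gamma$-consistency is the positive root $\rho$ of*
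$$\rho^2+\frac\gamma\epsilon\,\rho=\frac{3(1-\gamma)}{1-2\epsilon}.$$

*(b) The price of $\gamma$-soundness is $1+(1-2\epsilon)(2-\gamma/\epsilon)$.*

*(c) The price of $\gamma$-accuracy is $4\epsilon/\gamma-1$, and is infinite at $\gamma=0$.*

*For every prescribed $\beta^*\in(0,1)$, each lower bound holds on an instance with at most four QID groups, even if only CSP comparisons are constrained. In (a) and (b), the true CSP bias of that instance is zero.*

*Proof.* See Appendix B. ∎

*Practical Implications of Theorem* – All three prices exceed 1 as soon as $\gamma<2\epsilon$, so no privacy-optimal scheme improves the guarantee of [1]. An agency can nevertheless rule out overstated bias while less than tripling the optimal odds. No constant factor lets it also rule out understated bias.

*Linear Time Justification* – Our schemes compute $y_i$ from $d_i$ and $x_i$ in constant time. Here $x$ is any $\epsilon$-faithful report, and the guarantee is relative to $\omega(x)$. At $\gamma=0$, the schemes for (a) and (b) need neither $x$ nor the prior.

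## 5 Extra Distortion, Report Size, and More Outcomes

We first let the consistent report use a larger distortion $\eta$, while still comparing it with the $\epsilon$-faithful optimum $\omega^*$.

**Theorem 2.** *For each $\rho>1$ there is $\eta_0>0$ such that the following holds for $\epsilon\le\eta\le\eta_0$. Every instance has an $\eta$-faithful, $\gamma$-consistent report with odds at most $\rho\omega^*$ if and only if (2) holds for all integers $j\ge1$.*

*Proof.* See Appendix C. ∎

At $\gamma=0$, the condition reads $\eta/\epsilon\ge\lambda\max_j(2j-1)\rho^{-j}$. Letting $\epsilon\to0$ and then $\rho\to1$, the required ratio is asymptotic to $2/(e(\rho-1))$.

An ATR should also be short enough to read. With $K$ binary public attributes, a *decision region* is a subcube of $\{0,1\}^K$ times a set of sensitive values. The *size* of a rule is the least number of regions that partition the input space so that the rule is constant on each. It is at most the number of leaves of any decision tree for the rule.

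**Theorem 3.** *Let $\rho_0=\sqrt{3/(1-2\epsilon)}$.*

*(a) Every instance has an $\epsilon$-faithful report with odds at most $\rho_0\omega^*$ whose size is at most that of the true rule.*

*(b) For every $\beta\in(0,1)$ and $K$, some instance has $\beta^*=\beta$ and a true rule of size five, while every $\epsilon$-faithful report with odds below $\rho_0\omega^*$ has size at least $2^{K-4\lceil1/\beta\rceil-4}$.*

*Proof.* See Appendix D. ∎

Part (b) imposes no fairness requirement. For fixed $\beta$, the report needs a constant fraction as many regions as the full table has entries. The table-sized output of [1] is therefore unavoidable in this representation, even for approximately optimal privacy.

Finally, allow $k$ outcomes. True and announced rates become probability vectors, and fidelity is required in each coordinate. A report is $0$-consistent if equal true vectors receive equal announced vectors.

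**Theorem 4.** *For $k\ge3$ and $\epsilon\le1/(5k)$, the price of $0$-consistency is exactly $2k-3$.*

*Proof.* See Appendix E. ∎

## 6 Numerical Examples

**Table 2. Prices at $\delta=0.9$**

| Tolerance $\gamma$ | 0 | 0.05 | 0.10 | 0.15 | 0.20 |
|---|---|---|---|---|---|
| Consistency | 1.936 | 1.654 | 1.404 | 1.186 | 1 |
| Soundness | 2.6 | 2.2 | 1.8 | 1.4 | 1 |
| Accuracy | ∞ | 7 | 3 | 1.667 | 1 |

The last column is the guarantee of [1]. Suppose the optimal confidence is 20%. Equal treatment can then always be preserved at confidence about 32.6%, and all overstatement can be avoided at about 39.4%. Neither figure can be lowered in the worst case.

## 7 Related Work

The model and the $2\epsilon$ bound are due to Chen, Golubchik and Pal [1]. We know of no earlier lower bound or improvement for that guarantee. Trade-offs between fairness and differential privacy have been studied for trained classifiers [2, 3]. Those results concern the fairness of actual decisions. Here the decisions are fixed and only their description changes. Fairwashing [4] is the use of a faithful explanation to conceal bias. Our lower bounds show that privacy can force misreporting even on an honest agency.

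Several ideas have antecedents. The recurrence $B\mapsto\rho B+\gamma$ in Lemma 2 is the familiar one from approximate differential privacy. It yields optimal mechanisms for partition selection [5] and for binary functions on graphs [6]. Those problems constrain pairs of neighboring inputs. Our schemes must handle arbitrary mixtures of records and compete with a report optimized for the prior, which is the role of Lemma 3.

Bounding posterior odds through likelihood ratios appears in [7]. Seeking one mechanism that competes with every prior-specific optimum follows [8]. At $\gamma=0$, our sound scheme is Warner's randomized response [9].

## 8 Summary

We determined the worst-case cost of improving the fairness guarantee of privacy-optimal ATRs under three requirements on measured bias. The price of preserving equal treatment is also the exact threshold between short and exponentially long reports. Our results cover additive fidelity with $\delta\ge7/8$. We have not determined the prices for lower fidelity, for the multiplicative fidelity of [1], or for $k\ge3$ with $\gamma>0$.

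# APPENDIX

## A Proof of Lemma 4

The function $\psi(z)+\psi(1-z)$ is convex, so by (C4) it is at most 1 on $[0,1]$. With (C1), this gives (3), and hence $L\le H$.

Similarly, $\psi(z+2\epsilon)+\psi(1-z)\le1+\gamma$ on $[0,1-2\epsilon]$, because (C4) covers both endpoints. Let $z,z'\in[0,1]$ with $|z-z'|\le2\epsilon$. This last bound, (C3), (C1) and monotonicity give
$$\psi(z')+\psi(1-z)\le1+\gamma,$$
$$\psi(z')\le\rho\psi(z)+\gamma,\qquad\psi(1-z)\le\rho\psi(1-z')+\gamma,$$
$$\rho\psi(z)+\rho\psi(1-z')\ge\lambda(1-2\epsilon)=1-\gamma.$$
These four inequalities say that $L(z')\le H(z)+\gamma$.

Next let $z,d\in[0,1]$ with $|z-d|\le\epsilon$. By (C2), $\psi(z)\le d+\eta$. By (C1), $1-\rho\psi(1-z)\le z\le d+\eta$. Thus $L(z)\le d+\eta$. Applying this to $1-z$ and $1-d$ gives $H(z)\ge d-\eta$.

It follows that each term of (4) is at most $H(x_i)$ and at most $d_i+\eta$. So $y$ is an $\eta$-faithful report, and Lemma 3 applies.

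Finally, $L(x_i)\le L(d_i^+)$. Hence $y_i\in[g(d_i)-\gamma,\,g(d_i)]$, where $g(d_i)=\max\{L(d_i^+),d_i-\eta\}$. This proves consistency and the last claim. ∎

## B Proof of Theorem 1

### B.1 Lower Bounds

Consider an $\epsilon$-faithful report that meets the requirement and has odds at most $\rho\omega^*$. Necessarily $\rho\ge1$.

**(a)** Apply Lemma 2 with $j=2$ and $\eta=\epsilon$. The true rule is constant on brackets, so consistency bounds every CSP bias by $\gamma$. Then (2) reads $\rho^2+(\gamma/\epsilon)\rho\ge3\lambda$.

**(b)** Take a copy of $G(0,2\epsilon)$ and a copy of $G'(0,2\epsilon)$ for each gender. Arrange them in three brackets:

- The first contains the female target, the male background, and the male mirror target.
- The second is the same with the genders exchanged.
- The third contains both mirror backgrounds.

Choose the group masses symmetrically, so that the mirror target is a fraction $w=2\epsilon/(1-2\epsilon)$ of the male mass in the first bracket. Both genders then have true rate $2\epsilon$ in the first two brackets and 1 in the third.

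Soundness in the first bracket gives
$$\gamma\ge(1-w)B_M+w(1-T'_M)-T_F.$$
By Lemma 1, $T_F\le\rho B_F$ and $T'_M\le\rho\epsilon$. Average with the corresponding inequality for the second bracket, and put $\bar B=(B_F+B_M)/2\le\epsilon$. Since $1-w-\rho<0$,
$$\gamma\ge(1-w-\rho)\bar B+w(1-\rho\epsilon)\ge(1-w-\rho)\epsilon+w(1-\rho\epsilon)=\frac{\epsilon(3-4\epsilon-\rho)}{1-2\epsilon}.$$
This rearranges to the claim.

**(c)** Take a female $G(0,2\epsilon)$ and a male $G'(0,2\epsilon)$. Put both backgrounds in one bracket and both targets in another.

The background bracket has true bias 1 and announced bias $1-B-B'$, so $B+B'\le\gamma$. The target bracket has true bias $1-4\epsilon$ and announced bias at least $1-T-T'$. Therefore
$$4\epsilon-\gamma\le T+T'\le\rho(B+B')\le\rho\gamma.$$

### B.2 Upper Bound for (a)

Let $\rho$ be the stated root. Since $1+\gamma/\epsilon\le3\lambda\le4$, we have $1\le\rho\le2$. Put $\sigma=\lambda/\rho$ and $\tau=1-\sigma$. The defining equation becomes $\gamma=(3\sigma-\rho)\epsilon$.

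Because $\epsilon\le1/8$,
$$\rho\sigma-1=\frac{2\epsilon-\gamma}{1-2\epsilon}\le\frac{2+\rho-3\sigma}{6}.$$
Thus $\sigma\le(8+\rho)/(6\rho+3)$, so $\tau\ge5(\rho-1)/(6\rho+3)$. Using $\rho\le2$,
$$0\le\rho-1\le3\tau,\qquad0\le\rho-\sigma\le4\tau.\tag{5}$$

Define
$$\ell(z)=\epsilon+\frac\sigma\rho(z-\epsilon),\qquad z_0=(\rho-1)\epsilon,\qquad\psi(z)=\max\{\sigma z,\ \ell(z),\ \ell(z_0)\}.$$
This is an envelope, since $\sigma\le1\le\rho$. Also $\psi(z)=\sigma z$ for $z\ge z_0+2\epsilon$. Indeed, $\ell(z_0+2\epsilon)=(1+\sigma)\epsilon\le\sigma(\rho+1)\epsilon$, and $\ell$ has slope at most $\sigma$.

We verify the hypotheses of Lemma 4 with $\eta=\epsilon$.

**(C1)** This holds because $\rho\sigma=\lambda$.

**(C2)** We have $\psi(\epsilon)=\epsilon$, and all slopes are at most 1.

**(C3)** Put $\bar z=\max\{z,z_0\}$. Then
$$\psi(z+2\epsilon)\le\sigma(\bar z+2\epsilon)=\rho\ell(\bar z)+\gamma\le\rho\psi(z)+\gamma.$$

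**(C4)** We have $\psi(1)=1-\tau$. By (5),
$$\psi(0)=\ell(z_0)=\epsilon\left(\tau+\frac{2\sigma(\rho-1)}\rho\right)\le7\epsilon\tau\le\tau,$$
$$\psi(2\epsilon)-\gamma\le2\sigma\epsilon+\ell(0)-\gamma=\epsilon(\rho-\sigma)\left(1+\frac1\rho\right)\le8\epsilon\tau\le\tau.$$

Now apply Lemma 4 to an optimal report $x$.

### B.3 Upper Bounds for (b) and (c)

Take $h=\epsilon$ for (b), and $h=\gamma/2>0$ for (c). Set
$$m=1+\gamma-2h,\qquad c=2m\epsilon-\gamma,\qquad\rho=1+c/h.$$
In both cases $0\le m\le1$. In (b), $c=(2\epsilon-\gamma)(1-2\epsilon)$. In (c), $m=1$ and $c=2\epsilon-\gamma$. Hence $c\ge0$, and $\rho$ is the stated price.

Define
$$w^-(d)=h-\gamma+md,\qquad w^+(d)=h+md,\qquad\psi(z)=w^-(z+\epsilon)/\rho.$$
Then $\psi$ is an envelope, because $\rho\psi(0)=(h-\gamma/2)+c/2\ge0$. Moreover, $\rho\psi(z)+\rho\psi(1-z)=1+c\in[1,\rho]$, which gives (3).

For $z,d\in[0,1]$ with $|z-d|\le\epsilon$,
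$$w^-(d)\le\rho\psi(z)\le h+c+md\le\rho\,w^+(d).$$
Apply this also to $1-z$ and $1-d$, using $w^+(1-d)=1-w^-(d)$. We obtain $L(z)\le w^+(d)$ and $H(z)\ge w^-(d)$.

Let $x$ be an optimal report. Then $y_i=\max\{L(x_i),w^-(d_i)\}$ lies in both $[L(x_i),H(x_i)]$ and $[w^-(d_i),w^+(d_i)]$. Lemma 3 bounds its odds by $\rho\omega^*$. It is $\epsilon$-faithful, since $w^+(d)\le d+\epsilon$ and, symmetrically, $w^-(d)\ge d-\epsilon$.

Finally, all the numbers $y_i-md_i$ lie in one interval of length $\gamma$. Hence
$$|\mathrm{bias}_{\mu,\nu}(y)-m\,\mathrm{bias}_{\mu,\nu}(d)|\le\gamma.$$
This gives soundness when $m\le1$ and accuracy when $m=1$. ∎

## C Proof of Theorem 2

Choose $0<\eta_0\le1/8$ so that $\rho(1-2\eta_0)^2\ge1$ and $\rho^j\ge3j$ for all $j>1/(4\eta_0)$.

**Necessity.** Lemma 2 gives (2) for $j\le1/(4\epsilon)$. For larger $j$ it is automatic, since $\eta\rho^j\ge3j\epsilon\ge(2j-1)\lambda\epsilon$.

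**Sufficiency.** Let $\psi=\sup_{j\ge1}\ell_j$, where
$$\ell_j(z)=\rho^{-j}\Big(\lambda\big(z+2(j-1)\epsilon\big)-\gamma\sum_{h=1}^{j-1}\rho^h\Big).$$
Inequality (2) says that $\ell_j(\epsilon)\le\eta$. Every slope lies between 0 and $\lambda/\rho\le1-2\eta$. Thus
$$\psi(z)\le\eta+(1-2\eta)\max\{z-\epsilon,0\},$$
which proves finiteness, (C2) and (C4).

Any $\ell_j$ with a negative intercept lies below $\ell_1(z)=\lambda z/\rho$ on $[0,\infty)$ and can be omitted. So $\psi$ is an envelope, and (C1) holds. The identity $\ell_j(z+2\epsilon)=\rho\ell_{j+1}(z)+\gamma$ gives (C3). Apply Lemma 4. ∎

## D Proof of Theorem 3

**(a)** At $\gamma=0$, the report of Appendix B.2 is a function of $d_i$ alone. It is therefore constant on each region of the true rule.

**(b)** Use five brackets with true rates $0,2\epsilon,\frac12,1-2\epsilon,1$. Consider the following $M=2N+2$ types of QID group:

- $G(0,2\epsilon)$, with each of the $N$ possible target values;
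- $G'(0,2\epsilon)$, with each of the $N$ possible target values;
- $G_-=G(2\epsilon,\frac12)$ and $G_+=G'(2\epsilon,\frac12)$, with a common target value $s_0$.

Let the public value $u$ be uniform on $\{0,1\}^K$, and assign its type by its Hamming weight modulo $M$. By Lemma 1, $\beta^*=\beta$.

Suppose an $\epsilon$-faithful report has $R$ regions and odds $\rho\omega^*$, with $\rho<\rho_0$. Call a region *wide* if its subcube has dimension at least $M$. Every $M$-dimensional subcube contains all types. Hence each type occupies at least a $2^{-M}$ fraction of a wide region's subcube.

Call $u$ *exceptional* if it lies in the subcube of some region that is not wide. There are at most $R2^M$ exceptional values.

Let $u$ be nonexceptional and of type $G_-$. For each background value $s$, the region containing $(u,s)$ also contains the target $(u',s)$ of a probe $G(0,2\epsilon)$. Lemma 1 gives $y(u,s)=y(u',s)\le\rho\epsilon$. Applying Lemma 1 again,
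$$y(u,s_0)\le\rho\cdot\frac{1-2\epsilon}{6\epsilon}\cdot\rho\epsilon<\frac12.$$
Symmetrically, $y(u,s_0)>1/2$ for nonexceptional $u$ of type $G_+$.

So in a wide region that includes the value $s_0$, one of these two types is entirely exceptional. In a region that is not wide, all public values are exceptional. The subcubes of the regions that include $s_0$ partition $\{0,1\}^K$. Hence at least $2^{K-M}$ values are exceptional, and $R\ge2^{K-2M}$. ∎

## E Proof of Theorem 4

Put $n=k-1\ge2$, and let $e_1,\dots,e_k$ be the unit vectors.

**Lower bound.** Let $v^b=(1-2n\epsilon)e_b+2\epsilon\sum_{c\ne b}e_c$. For each ordered pair $a\ne b$, form a QID group whose target has true vector $v^b$ and conditional mass $\beta$. For each $c\ne a$, add $N$ equally likely background records with true vector $e_c$ and total mass $(1-\beta)w_c^{ab}$, where
$$w_b^{ab}=\frac{1-(2n-1)\epsilon}{1-\epsilon},\qquad w_c^{ab}=\frac{2\epsilon}{1-\epsilon}\quad(c\ne a,b).$$
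These weights sum to 1.

In this group, announce $v^b+\epsilon(e_b-e_a)$ for the target and $(1-\epsilon)e_c+\epsilon e_a$ for the background. The target's vector then equals the background mean, so its confidence is $\beta$ after every outcome. Background confidences are at most $1/N$. Thus $\omega^*\le\omega_0$.

Now let an $\epsilon$-faithful, $0$-consistent report announce $g(v)$ for each true vector $v$, with odds at most $\rho\omega^*$. By (1),
$$g_a(v^b)\le\rho\sum_{c\ne a}w_c^{ab}\,g_a(e_c).$$
Sum over all pairs $a\ne b$. Using fidelity and $\sum_{b\ne a}w_c^{ab}=1$,
$$k(2n-1)\epsilon\le\sum_b\big(1-g_b(v^b)\big)\le\rho\sum_c\big(1-g_c(e_c)\big)\le\rho k\epsilon.$$
Hence $\rho\ge2n-1=2k-3$.

**Upper bound.** Take $\rho=2n-1$ and the envelope $\psi(z)=\max\{z,\epsilon\}/n$. For $t\in[0,1]$, put $q(t)=\max\{t-\epsilon,\epsilon\}$ and
$$f^-(t)=\max\Big\{\frac{t+\epsilon}n,\ t-\epsilon\Big\},\qquad f^+(t)=\min\Big\{\Big(2-\frac1n\Big)q(t),\ t+\epsilon\Big\}.$$
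Since $t+\epsilon\le3q(t)$ and $3/n\le2-1/n$, we have $f^-\le f^+$. Every point of $[f^-(t),f^+(t)]$ is within $\epsilon$ of $t$. It also lies in $[\psi(z),\rho\psi(z)]$ for every $z\ge0$ with $|z-t|\le\epsilon$.

It remains to choose such points with sum 1, for each true probability vector $v$.

The function $\sum_af^-(v_a)$ is convex in $v$ and equals 1 at each unit vector. It is therefore at most 1.

For every $t$, we have $f^+(t)\ge t-\epsilon/n$. For $t\ge5\epsilon$, we have $f^+(t)=t+\epsilon$. Some coordinate of $v$ is at least $1/k\ge5\epsilon$, so
$$\sum_af^+(v_a)\ge1+\epsilon-n\cdot\frac\epsilon n=1.$$

A convex combination of $(f^-(v_a))_a$ and $(f^+(v_a))_a$ therefore has sum 1. Announce it for every record with true vector $v$. This report is $\epsilon$-faithful and $0$-consistent. Lemma 3, applied with an optimal report $x$, bounds its odds by $(2k-3)\omega^*$. ∎
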